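\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bE}{\mathbf E}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Optimal potential functions for the interacting particle system method: a proof by a variance identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of the interacting particle system (IPS) method for rare events depends on the potential functions that drive its selection steps. Chraibi, Dutfoy, Galtier and Garnier found the potentials with the smallest asymptotic variance. This paper gives a simpler proof of their theorem. We write the asymptotic variance as a constant plus a sum of variances, one for each selection step. The minimum, the minimizers and their uniqueness are read off this identity, and no candidate has to be known beforehand. The argument covers every bounded test function and allows potentials that vanish or are unbounded. We also derive the variance formula from the algorithm, so that no result on particle systems is assumed.
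\end{abstract}

\noindent\textbf{Keywords.} Rare events; interacting particle system; sequential Monte Carlo; asymptotic variance.

\noindent\textbf{AMS classification.} 65C05, 65C35, 60J22.

\section{Introduction}

Direct simulation of a Markov system rarely produces the trajectories that lead to a failure. Importance sampling makes them more frequent by changing the transition probabilities, which requires access to the inside of the simulator. The interacting particle system (IPS) method \cite{DM04,DMG05} leaves the simulator as it is. It runs a population of trajectories and resamples them at each step according to potential functions $G_0,\dots,G_{n-1}$ chosen by the user. The question is which potentials give the most accurate estimator.

Let $(Z_k)_{0\le k\le n}$, $n\ge1$, be a Markov chain on measurable spaces $E_0,\dots,E_n$. The trajectory $\bZ_k=(Z_0,\dots,Z_k)$ takes its values in $\bE_k=E_0\times\dots\times E_k$. We call $\nu_k$ its law, and $M_k$ the kernel from $\bE_{k-1}$ to $\bE_k$ that appends one step of the chain. For a bounded measurable $h:\bE_n\to\mathbb R$, the quantity to be estimated is $p_h=\E[h(\bZ_n)]$. Set $h_n=h$ and, for $0\le k<n$,
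\begin{equation}\label{eq:hg}
h_k=M_{k+1}(h_{k+1}),\qquad g_k=M_{k+1}(h_{k+1}^2).
\end{equation}
Thus $h_k(\bZ_k)=\E[h(\bZ_n)\,|\,\bZ_k]$, and Jensen's inequality gives, almost surely,
\begin{equation}\label{eq:jensen}
h_k(\bZ_k)^2\le g_k(\bZ_k)\le \E[h(\bZ_n)^2\,|\,\bZ_k].
\end{equation}

Square roots of conditional second moments have appeared in several optimization problems for particle methods. Douc, Moulines and Olsson \cite{DMO09} and Gerber, Chopin and Whiteley \cite{GCW19} optimize one step of an auxiliary particle filter, and Feng et al.\ \cite[Proposition 3.2]{F24} optimize one intermediate target when the next one is given. Chraibi, Dutfoy, Galtier and Garnier \cite[Theorem 3.1]{CDGG} optimize all the steps of the IPS method together and obtain the potentials $G_k^*=\sqrt{g_k/g_{k-1}}$. Theirs is the only proof of the full theorem that we know. They first guess $G^*$ by a Lagrangian computation on a discrete space. They then split each competing product $G_0\cdots G_k$ into a part with a density with respect to $G_0^*\cdots G_k^*$ and a singular part. They discard the singular part, identify the support of $G_0^*\cdots G_k^*$ with that of $g_k$, and apply the Cauchy--Schwarz inequality to the density.

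In this paper we reverse the roles of the two families and compute under the law produced by the \emph{competitor}. Let $L_k$ be the product $G_0\cdots G_k$, normalized to be a probability density. Under $L_k\nu_k$, the second moment of $\sqrt{g_k}/L_k$ is the term of the asymptotic variance that we must minimize, while its mean does not depend on the potentials. This single observation proves the lower bound and settles the case of equality. The guess, the decomposition and the comparison of supports are not needed for either.

The device itself is old. It is the usual argument for the optimal importance density, which goes back to Kahn and Marshall \cite{KM53}, and the positivity of a variance is of course a case of the Cauchy--Schwarz inequality. A similar splitting of a second moment is used for the weighted ensemble method in \cite[Lemma 3.1]{WAS20}. Our contribution is to apply it under the measure that makes the other steps of \cite{CDGG} unnecessary. This also gives the exact loss of a non-optimal choice, and a proof for the case where $G^*$ has zeros, which \cite{CDGG} treats in a remark without proof.

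Section \ref{sec:IPS} describes the method and its asymptotic variance. Section \ref{sec:opt} proves the optimality theorem, using only Subsection \ref{sec:FK}. Section \ref{sec:ex} gives two examples in which $G^*$ has zeros, and Section \ref{sec:disc} concludes.

We write $\eta(f)=\int f\,d\eta$ for a measure $\eta$, and $M(f)(x)=\int f(y)M(dy|x)$ for a kernel $M$. A function on $\bE_k$ is also viewed as a function of any longer trajectory. When its argument is omitted in an expectation or an almost sure statement, it is evaluated along the chain. A quotient with zero denominator is taken to be $0$.

\section{The IPS method}\label{sec:IPS}

\subsection{The Feynman--Kac model and the asymptotic variance}\label{sec:FK}

A family $G=(G_k)_{0\le k<n}$ of measurable functions $G_k:\bE_k\to[0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:A}\tag{A}
0<\E[G_0\cdots G_k]<\infty\ \text{ for all }k<n,
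\qquad h=0\ \text{ a.s. on }\{G_0\cdots G_{n-1}=0\}.
\end{equation}
The first condition says that the target measures
\begin{equation}\label{eq:L}
\tilde\eta_k=L_k\,\nu_k,\qquad L_k=\frac{G_0\cdots G_k}{\E[G_0\cdots G_k]},
\end{equation}
are defined. The second is the usual support condition of importance sampling. It holds automatically for positive potentials, which are the competitors considered in \cite{CDGG}. The event $\{L_k=0\}$ is determined by $\bZ_k$, and $h$ vanishes a.s.\ on it. Hence, by \eqref{eq:jensen},
\begin{equation}\label{eq:supp}
g_k=0\quad\text{a.s. on }\{L_k=0\}.
\end{equation}

With $L_{-1}=1$, the quantity to be minimized is
\begin{equation}\label{eq:var}
\sigma^2_{IPS,G}
=\sum_{k=0}^{n}\Big\{\E\Big[\frac{h_k^2}{L_{k-1}}\Big]-p_h^2\Big\}
=\Var(h_0)+\sum_{k=0}^{n-1}\Big\{\E\Big[\frac{g_k}{L_k}\Big]-p_h^2\Big\},
\end{equation}
which may be infinite. The first expression is formula (2.13) of \cite{CDGG}. The second follows by conditioning $h_{k+1}^2/L_k$ on $\bZ_k$.

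\subsection{The algorithm and its estimator}\label{sec:algo}

This subsection shows that \eqref{eq:var} is the asymptotic variance of the algorithm, a fact that \cite{CDGG} quotes from \cite{DM04,DMG05}. We follow the standard martingale approach \cite{DM04,DoM08,CL13} and claim no novelty for it. For positive potentials, Theorem \ref{thm:clt} is essentially \cite[Corollary 1]{CL13}. We give the proofs to keep the paper self-contained and to cover potentials with zeros.

The particles $\bZ_0^1,\dots,\bZ_0^N$ are independent with law $\nu_0$. Given generations $0,\dots,k-1$, the particles $\bZ_k^1,\dots,\bZ_k^N$ are drawn independently. Each one selects the parent $\bZ_{k-1}^i$ with probability proportional to $G_{k-1}(\bZ_{k-1}^i)$ and extends it with $M_k$. Put
\begin{equation}
A_k=\prod_{s=0}^{k-1}\Big(\frac1N\sum_{j=1}^N G_s(\bZ_s^j)\Big),\qquad
\gamma_k^N(f)=\frac{A_k}{N}\sum_{j=1}^N f(\bZ_k^j),\qquad
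\hat p_h=\gamma_n^N\Big(\frac{h}{G_0\cdots G_{n-1}}\Big).
\end{equation}
If all the potentials of a generation vanish, then $\hat p_h=0$. In that case we let the parents be selected uniformly, so that the particles remain defined.

Let $G$ be admissible. Multiplying the $G_k$ by positive constants changes neither the particles nor $\hat p_h$, so in this subsection we assume $G_0\cdots G_k=L_k$. The probability measures $\gamma_k=L_{k-1}\nu_k$ then satisfy $\gamma_k(f)=\gamma_{k-1}(G_{k-1}M_k(f))$. Let $\E_{k-1}$ denote expectation given generations $0,\dots,k-1$, with $\E_{-1}=\E$. By construction, $\E[\gamma_0^N(f)]=\gamma_0(f)$ and
\begin{equation}\label{eq:step}
\E_{k-1}[\gamma_k^N(f)]=A_k\,\E_{k-1}[f(\bZ_k^1)]=\gamma_{k-1}^N\big(G_{k-1}M_k(f)\big),\qquad k\ge1.
\end{equation}

\begin{theorem}\label{thm:lln}
If $\gamma_k(|f|)<\infty$, then $\gamma_k^N(f)$ has mean $\gamma_k(f)$ and converges to it in $L^1$ as $N\to\infty$. In particular $\hat p_h$ is unbiased and consistent.
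\end{theorem}

\begin{proof}
The mean is obtained by iterating \eqref{eq:step}, first for $f\ge0$. In particular $\E[A_k]=1$ and $\E|\gamma_k^N(f)-\gamma_k(f)|\le2\gamma_k(|f|)$. Bounded functions are dense in $L^1(\gamma_k)$, so it suffices to prove convergence when $|f|\le1$. In that case conditional independence gives
\[
\E\big|\gamma_k^N(f)-\E_{k-1}[\gamma_k^N(f)]\big|\le \E[A_k]/\sqrt N=1/\sqrt N .
\]
The term $\E_{k-1}[\gamma_k^N(f)]$ equals $\gamma_0(f)$ if $k=0$. For $k\ge1$ it tends to $\gamma_k(f)$ in $L^1$, by \eqref{eq:step} and induction on $k$.
\end{proof}

\begin{theorem}\label{thm:clt}
If $\sigma^2_{IPS,G}<\infty$, then $\sqrt N(\hat p_h-p_h)$ converges in law to $\mathcal N(0,\sigma^2_{IPS,G})$.
\end{theorem}

\begin{proof}
Replacing $h$ by $h\ind{L_{n-1}>0}$ changes none of $\hat p_h$, $p_h$, $\sigma^2_{IPS,G}$. After this replacement $h_k$ vanishes wherever $L_k$ does, so the functions $f_k=h_k/L_{k-1}$ satisfy $G_{k-1}M_k(f_k)=f_{k-1}$. Moreover $\gamma_k(f_k)=p_h$, and $s_k:=\gamma_k(f_k^2)=\E[h_k^2/L_{k-1}]$ is finite.

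Let $X_{-1}=p_h$ and $X_k=\gamma_k^N(f_k)$, so that $X_n=\hat p_h$. Given the earlier generations, $X_k$ is the average of $N$ independent copies of $Y=A_kf_k(\bZ_k^1)$. By \eqref{eq:step} and Theorem \ref{thm:lln} we have, in probability,
\[
A_k\to1,\qquad \E_{k-1}[Y]=X_{k-1}\to p_h,\qquad
\E_{k-1}[Y^2]=A_k\,\E_{k-1}[\gamma_k^N(f_k^2)]\to s_k .
\]
Fix $t\in\mathbb R$ and put $\varphi_N=f_k^2\min(1,|f_k|/\sqrt N)$. Then
\[
\E_{k-1}\big[Y^2\min(1,|tY|/\sqrt N)\big]\le(1+|t|A_k)\,A_k\,\E_{k-1}[\gamma_k^N(\varphi_N)].
\]
This tends to $0$ in probability, because the last factor has mean $\gamma_k(\varphi_N)$, which tends to $0$ by dominated convergence. The bound $|e^{ix}-1-ix+x^2/2|\le x^2\min(1,|x|)$ now yields
\[
\E_{k-1}\big[e^{itY/\sqrt N}\big]=1+\frac{itX_{k-1}}{\sqrt N}-\frac{t^2s_k}{2N}+o_{\mathbb P}(1/N).
\]
Taking the $N$th power and using $\log(1+z)=z-z^2/2+O(|z|^3)$, we get
\[
\E_{k-1}\big[e^{it\sqrt N(X_k-X_{k-1})}\big]\longrightarrow e^{-t^2(s_k-p_h^2)/2}
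\]
in probability, and in $L^1$ since the left side is bounded. Conditioning successively for $k=n,\dots,0$ shows that $\E[e^{it\sqrt N(\hat p_h-p_h)}]\to e^{-t^2\sigma^2_{IPS,G}/2}$.
\end{proof}

\section{The optimal potential functions}\label{sec:opt}

For $0\le k<n$, and with $g_{-1}=1$, define
\begin{equation}\label{eq:star}
G_k^*=\sqrt{\frac{g_k}{g_{k-1}}},\qquad c_k=\E\big[\sqrt{g_k}\big],\qquad
\sigma_*^2=\Var(h_0)+\sum_{k=0}^{n-1}\big(c_k^2-p_h^2\big).
\end{equation}
These are the potentials and the optimal variance of \cite[Theorem 3.1]{CDGG}.

\begin{theorem}\label{thm:main}
Let $h$ be bounded and measurable.
\begin{enumerate}
\item[(i)] Every admissible $G$ satisfies $\sigma^2_{IPS,G}\ge\sigma_*^2$. Equality holds if and only if $\sqrt{g_k}=c_kL_k$ a.s.\ for all $k<n$.
\item[(ii)] If $G^*$ is admissible, in particular if the $g_k$ are positive, then $\sigma^2_{IPS,G^*}=\sigma_*^2$. An admissible $G$ is then optimal if and only if, for each $k<n$, there is a constant $a_k>0$ with $G_k=a_kG_k^*$ a.s.\ on $\{g_{k-1}>0\}$.
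\item[(iii)] In all cases, $\sigma_*^2$ is the infimum of $\sigma^2_{IPS,G}$ over the positive admissible $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Under $\tilde\eta_k=L_k\nu_k$, the function $\sqrt{g_k}/L_k$ has second moment $\E[g_k/L_k]$ and, by \eqref{eq:supp}, mean $c_k$. So \eqref{eq:var} reads
\begin{equation}\label{eq:id}
\boxed{\ \sigma^2_{IPS,G}=\sigma_*^2+\sum_{k=0}^{n-1}\Var_{\tilde\eta_k}\Big(\frac{\sqrt{g_k}}{L_k}\Big).\ }
\end{equation}
The $k$th variance is zero exactly when $\sqrt{g_k}=c_kL_k$ a.s.\ on $\{L_k>0\}$. On $\{L_k=0\}$ both sides vanish a.s.

(ii) The product $G_0^*\cdots G_k^*$ telescopes to $\sqrt{g_k}$ wherever it is nonzero. If the $g_k$ are positive, it is therefore positive and bounded, and $G^*$ is admissible. Whenever $G^*$ is admissible, \eqref{eq:supp} shows that the product equals $\sqrt{g_k}$ a.s., so its normalization is $L_k^*=\sqrt{g_k}/c_k$. By (i), $G^*$ attains $\sigma_*^2$, and $G$ does so if and only if $L_k=L_k^*$ a.s.\ for all $k$. Since $L_k$ is proportional to $L_{k-1}G_k$, induction on $k$ turns this into the stated condition.

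(iii) For $\varepsilon>0$ take
\begin{equation}\label{eq:eps}
G_k=\frac{\sqrt{g_k}+\varepsilon}{\sqrt{g_{k-1}}+\varepsilon},
\qquad\text{so that}\qquad L_k=\frac{\sqrt{g_k}+\varepsilon}{c_k+\varepsilon}.
\end{equation}
Then $\E[g_k/L_k]\le c_k(c_k+\varepsilon)$, and hence $\sigma^2_{IPS,G}\le\sigma_*^2+\varepsilon\sum_kc_k$.
\end{proof}

When the $g_k$ are positive, (i) and (ii) are the theorem of \cite{CDGG}, with uniqueness $\nu_k$-a.s.\ up to a constant. When they are not, \cite{CDGG} specifies that the theorem is to be read as a statement about the infimum, which is (iii). The restriction to $\{g_{k-1}>0\}$ in (ii) is necessary, because the values of $G_k$ on trajectories that have already been eliminated have no effect. Nothing is lost by requiring the products to be integrable: for positive potentials with $\E[G_0\cdots G_k]=\infty$, the corresponding term $\E[G_0\cdots G_k]\,\E[g_k/(G_0\cdots G_k)]$ is infinite unless $c_k=0$.

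For rare events the infimum is a minimum: \emph{if $h\ge0$ and $p_h>0$, then $G^*$ is admissible.} Indeed, its partial products are bounded, and the full product vanishes exactly on $B=\bigcup_{k<n}\{g_k=0\}$. By \eqref{eq:jensen},
\[
\E[h\ind{g_k=0}]=\E[h_k\ind{g_k=0}]=0 .
\]
So $h=0$ a.s.\ on $B$, and $\mathbb P(B)<1$ because $p_h>0$. By Theorem \ref{thm:clt}, the algorithm run with $G^*$ itself then has asymptotic variance $\sigma_*^2$, even if $G^*$ has zeros or is unbounded.

\section{Illustrations}\label{sec:ex}

Two examples with $n=2$, both computed exactly, explain the form given to Theorem \ref{thm:main}.

\subsection{First example}

The remark after the theorem in \cite{CDGG} proposes $\max(G_k^*,\varepsilon)$, $\varepsilon\searrow0$, as a minimizing family. This can fail even when $h$ is an indicator.

Let $Z_0=Z_1$ be uniform on $(-1,1)$ and put $U=\max(Z_1,0)$. Given $Z_1$, let $Z_2$ be a Bernoulli variable with parameter $U^2$, and take $h(\mathbf z_2)=z_2$. Then $h_0=h_1=U^2$, $g_0=U^4$ and $g_1=U^2$, so $G_1^*=1/U$ on $\{U>0\}$. On this event
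\[
\max(G_0^*,\varepsilon)\max(G_1^*,\varepsilon)\ge\varepsilon/U,
\]
which is not integrable. The variance formula of \cite{CDGG} is therefore infinite for every $\varepsilon>0$. On the other hand, $G^*$ is admissible and attains $\sigma_*^2=77/720$. The potentials \eqref{eq:eps} approach this value because they regularize the products rather than the factors.

\subsection{Second example}

When $h$ changes sign, the infimum in (iii) need not be attained. Let $Z_0=Z_1$ be uniform on $\{0,1\}$, let $Z_2$ be an independent uniform sign, and take $h(\mathbf z_2)=z_0+(1-z_0)z_2$. Then
\[
p_h=\tfrac12,\qquad h_0=h_1=g_0=z_0,\qquad g_1=1,\qquad \sigma_*^2=1 .
\]
Equality in (i) would require $L_0=2z_0$ and $L_1=1$. This is impossible, since $L_1$ vanishes wherever $L_0$ does.

Here $G_0^*G_1^*=z_0$ has a smaller support than $g_1$, so the identification of supports used in \cite{CDGG} does not hold for every signed $h$. The family $G^*$ is not admissible, as it eliminates trajectories on which $h$ is nonzero but averages to zero. With this family $\hat p_h$ is the proportion of initial particles equal to $1$, whose asymptotic variance is $1/4$. Thus the support condition in \eqref{eq:A} can be dropped neither from (i) nor from (ii).

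\section{Discussion and conclusion}\label{sec:disc}

In terms of the target measures, the optimization of the IPS method consists of $n$ separate importance sampling problems, the $k$th being to integrate $\sqrt{g_k}$ against $\nu_k$. This is why minimizing one step at a time gives the global minimum. It also explains why the optimal potentials are ratios: a potential is the quotient of two successive target densities.

Identity \eqref{eq:id} also measures the cost of an imperfect choice. If the $c_k$ are positive and $\pi_k=c_k^{-1}\sqrt{g_k}\,\nu_k$, it becomes
\[
\sigma^2_{IPS,G}-\sigma_*^2=\sum_{k=0}^{n-1}c_k^2\,\chi^2(\pi_k\,|\,\tilde\eta_k),
\qquad \chi^2(\pi\,|\,\eta)=\Var_\eta\Big(\frac{d\pi}{d\eta}\Big).
\]
Tuning potentials by minimizing an estimate of the asymptotic variance, as proposed by C\'erou, H\'eas and Rousset \cite{CHR26}, thus amounts to fitting the targets to the measures $\pi_k$ in $\chi^2$ divergence. As in \cite{CDGG}, these statements concern multinomial resampling and the limit $N\to\infty$.

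\end{document}
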